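\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{cite}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Smooth Solutions to Nonconvex Liquidation Problems\\ under Endogenous Price-Sensitive Market Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
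\maketitle

\begin{abstract}
We study the liquidation of a long position in one asset when trading costs depend on the current price and the trader's own sales move that price. The control problem is neither convex nor homogeneous, and its HJB equation has no diffusion in the portfolio variable. We prove that the value function is nevertheless a classical solution to this equation with singular terminal value, the only one of exponential growth. The optimal strategy is unique and of feedback form. We assume linear permanent impact, a nondegenerate factor diffusion whose coefficients the trader does not affect, and a one-sided condition on the risk penalty. Dark pool orders are allowed if the trader's impact does not affect their cost. Apart from regularity and growth bounds, the coefficient of the power-law temporary impact is an arbitrary positive function, and no parameter has to be small. An example shows that differentiability and uniqueness of the optimal strategy can both fail without noise.
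\end{abstract}

\section{Introduction}

A large seller pays a premium for immediacy and also depresses the price. If the premium depends on the price level, the two effects interact: each sale changes the cost of all later sales. This already happens when the temporary impact is proportional to a geometric Brownian price, as in Forsyth et al.~\cite{FKTW}.

Most of the theory that grew out of the model of Almgren \& Chriss~\cite{AC} leaves this interaction out. Graewe, Horst \& S\'er\'e~\cite{GHS}, whose paper is our starting point, let the cost coefficients depend on an exogenous diffusion. With all costs of the same order $p$, their value function has the form $v(t,y)|x|^p$, where $y$ is the factor and $x$ the position. They construct $v$ as a smooth solution to a semilinear PDE with singular terminal value. The coefficients are also exogenous in \cite{AJK,GP,HX,Schied}, and the recent multi-asset results \cite{AKPP,FRSX} concern convex linear-quadratic problems. In all these papers the dependence of the value function on $x$ is known in advance.

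Less is known when the affected price enters the costs nonlinearly. Particular models have been solved explicitly, for instance by Becherer, Bilarev \& Frentrup~\cite{BBF}. The general results identify the value function as a viscosity solution to the Hamilton--Jacobi--Bellman (HJB) equation \cite{BWZ,Kato,MWZ}, and the verification theorem of Ma, Wang \& Zhang~\cite{MWZ} takes a classical solution as a hypothesis. The difficulty is that the equation is of first order in $x$, so that one must expect shocks. Diffusion in another variable does not prevent them in general~\cite{CGM}. It yields differentiability along the directions of the noise, see Federico, Ferrari \& Rosestolato~\cite{FFR}, but the optimal trading rate involves the derivative in $x$. Regularity in such a direction is usually derived from convexity-type assumptions, as in~\cite{FSW}.

We show that no shocks occur when linear permanent impact is added to the model of \cite{GHS}, provided that the noise is nondegenerate and that the risk and adverse selection costs satisfy condition (A3) below. Linearity is the standard requirement for the absence of price manipulation~\cite{HS}. In our setting it means that the sale of one share shifts the factor by a fixed vector $-c$, along which drift and volatility are constant. The temporary impact coefficient need not be convex or monotone, and the permanent impact, the position and the horizon may be arbitrarily large. To our knowledge, classical solvability was not known for this class of nonconvex problems.

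The proof transfers regularity from the price to the position. Let $\partial_c$ be the derivative in $y$ along $c$, and let $\D=\partial_x+\partial_c$ be the derivative in the direction of trading. Exchanging two strategies where they cross shows that the value function $V$ satisfies $\partial_x\D V\geq0$. This is the same as
\begin{equation}\label{idea}
\partial_x^2V+\D^2V\geq\partial_c^2V.
\end{equation}
Both terms on the left are bounded above by semiconcavity. The term on the right is a second derivative in a noisy direction, so that parabolic estimates bound it below. Hence all three terms are bounded. The exchange of strategies goes back to Aubry's crossing lemma~\cite{ALD} and to Topkis~\cite{Topkis}. A related effect, where noise and an order structure together yield uniqueness, is known for coordination games~\cite{FP}. Our contribution is the use of \eqref{idea} as a regularity estimate. We take the penalization of the terminal constraint from \cite{AJK} and the time shift in the uniqueness proof from~\cite{GHS}.

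Section~\ref{sec-problem} states the problem and the main result. Section~\ref{sec-apriori} contains the crossing inequality and the a priori estimates. We construct the classical solution in Section~\ref{sec-existence} and identify it with the value function in Section~\ref{sec-verification}. Section~\ref{sec-noise} shows that the noise is needed and that the value function can fail to be convex. Standard tools are collected in the appendix.

\textit{Notational conventions.} We put $\cS=[0,T)\times\R^d\times(0,\infty)$ and $\cS_0=[0,T)\times\R^d\times[0,\infty)$. H\"older and Lipschitz continuity on these sets refer to the distance $|t-t'|^{1/2}+|y-y'|+|x-x'|$. For a direction $e\in\R^d\times\R$ and $z=(y,x)$ we write
\[
\Delta^h_ew(t,z)=w(t,z+he)+w(t,z-he)-2w(t,z).
\]
A function is locally Lipschitz along $e$ if its difference quotients in direction $e$ are locally bounded. The constant $C$ may change from line to line.

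\section{Problem formulation, assumptions and main result}\label{sec-problem}

Let $W$ be a multi-dimensional Brownian motion and $N$ an independent Poisson process of intensity $\theta\geq0$. For an initial time $t$ we use the augmented filtration $(\mathcal F_s)$ generated by their increments after $t$. In the absence of trading the factor follows the diffusion $Z=Z^{t,y}$ given by
\[
dZ_s=b(Z_s)\,ds+\sigma(Z_s)\,dW_s,\qquad Z_t=y\in\R^d,
\]
with generator $\mathcal L=\frac12\tr(\sigma\sigma^*D_y^2)+\langle b,D_y\rangle$. We fix a vector $c\in\R^d$ of permanent impact and set $\partial_c=\langle c,D_y\rangle$ and $\D=\partial_x+\partial_c$.

\begin{assumption}\label{ass-factor}
The functions $b$ and $\sigma$ are Lipschitz continuous and invariant under the shifts $y\mapsto y+ac$, $a\in\R$. Moreover, $\sigma$ is bounded and $\sigma\sigma^*(y)$ is positive definite for every $y$.
\end{assumption}

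The invariance gives $Z^{t,y+ac}=Z^{t,y}+ac$. Since $\sigma$ is bounded, Gronwall's lemma yields, for every $k>0$,
\begin{equation}\label{moment}
E\Big[\exp\Big(k\sup_{t\leq s\leq T}|Z_s^{t,y}|\Big)\Big]\leq C_ke^{C_k|y|}.
\end{equation}

\subsection{The stochastic control problem}

A strategy consists of a progressively measurable, a.s.\ integrable rate $\xi$ of selling in the primary market and a predictable dark pool order $\pi$. Both are real-valued. We identify strategies for which $\xi$ and $\theta\pi$ agree $ds\otimes d\mathbb P$-a.e. For $(t,y,x)\in\cS_0$, the position $X$ and the affected factor $Y$ are
\[
X_s=x-Q_s-\int_t^s\pi_r\,dN_r,\qquad Y_s=Z_s-cQ_s,\qquad\text{where } Q_s=\int_t^s\xi_r\,dr.
\]
Thus $dY_s=(b(Y_s)-c\xi_s)\,ds+\sigma(Y_s)\,dW_s$, and dark pool trades leave the factor unchanged. A strategy is \emph{admissible} if $X_T=0$. The costs are
\[
J(t,y,x;\xi,\pi)=E\Big[\int_t^Tg_s\,ds\Big],\qquad g_s=\eta(Y_s)|\xi_s|^p+\theta\gamma(Y_s)|\pi_s|^p+\ell(Y_s,X_s).
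\]
The three terms represent temporary impact, adverse selection and risk. The value function $V(t,y,x)$ is the infimum of $J$ over all admissible strategies.

\begin{assumption}\label{ass-cost}
Let $p>1$ and $\beta=1/(p-1)$. The functions $\eta,\gamma:\R^d\to(0,\infty)$ and $\ell:\R^d\times\R\to[0,\infty)$ are locally Lipschitz, and $\ell(\cdot,0)=0$. For some $K>0$ the following holds.
\begin{itemize}
\item[(A1)] $\eta(y)+\gamma(y)+\ell(y,1)\leq Ke^{K|y|}$.
\item[(A2)] The maps $a\mapsto\eta(y+ac)$ and $(a,x)\mapsto\ell(y+ac,x)$ are of class $C^2$ for $x>0$, and
\[
|\partial_c^j\eta|\leq K\eta,\qquad|x^i\partial_x^i\partial_c^j\ell|\leq K\ell\qquad\text{for } i+j\leq2,\ x>0.
\]
\item[(A3)] $\partial_x\D\ell\geq0$ for $x>0$, and $\gamma$ is invariant under the shifts $y\mapsto y+ac$.
\end{itemize}
\end{assumption}

\begin{example}
Let $y_1$ be the price or its logarithm, and let $c=(c_1,0,\dots,0)$ with $c_1>0$. The remaining coordinates may describe volatility and liquidity, and $b$, $\sigma$ and $\gamma$ may depend on them. Every $\eta$ such that $\log\eta$ is $C^2$ with bounded first and second derivatives is allowed. One may take $\ell=0$, or $\ell=\lambda(y)|x|^q$ with any $q\geq1$, where $\lambda$ is of the same type as $\eta$ and nondecreasing in $y_1$.

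In particular, let $d=1$, $\theta=0$, $\sigma>0$ constant, $b=-\sigma^2/2$, $\eta=\eta_0e^y$ and $\ell=\lambda_0e^{2y}x^2$. This is a mean--quadratic variation problem for the price $e^Y$ of the kind studied numerically in~\cite{FKTW}, with power-law temporary impact. The expected gross proceeds $E\int_t^Te^{Y_s}\xi_s\,ds$ equal $e^y(1-e^{-cx})/c$ for every admissible $\xi\geq0$, so they do not affect the optimization. For $\theta>0$ the gross proceeds depend on the strategy, and they are not part of our functional.
\end{example}

\subsection{Heuristics and the main result}

We shall see that buying is never useful. Dynamic programming then suggests the problem
\begin{equation}\label{hjb}
\left\{\begin{aligned}
&\partial_tw+\mathcal Lw=H(y,\D w)-\ell(y,x)-\theta(\M w-w)&&\text{in }\cS,\\
&w(t,y,0)=0&&\text{on }[0,T)\times\R^d,\\
&\lim_{t\to T}w(t,y,x)=+\infty&&\text{locally uniformly on }\R^d\times(0,\infty),
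\end{aligned}\right.
\end{equation}
where
\begin{align*}
H(y,u)&=\max_{\xi\geq0}\{u\xi-\eta(y)\xi^p\}=\frac{(u^+/p)^{\beta+1}}{\beta\eta(y)^\beta},\\
\M w(t,y,x)&=\min_{0\leq\pi\leq x}\{\gamma(y)\pi^p+w(t,y,x-\pi)\}.
\end{align*}
For $c\neq0$ the variable $x$ can in general not be separated, even if $\ell$ is of order $p$ in $x$.

\begin{definition}
A \emph{classical solution} to \eqref{hjb} is a continuous function $w:\cS_0\to[0,\infty)$ such that $\partial_tw$, $\partial_xw$, $D_yw$ and $D_y^2w$ exist and are continuous on $\cS$, and \eqref{hjb} holds. It is of \emph{exponential growth} if on each set $[0,s]\times\R^d\times[0,\bar x]$ with $s<T$ it is bounded by $Ce^{C|y|}$ for some~$C$.
\end{definition}

\begin{theorem}\label{main}
Let Assumptions~\ref{ass-factor} and~\ref{ass-cost} hold.
\begin{itemize}
\item[(i)] The value function $V$ is the unique classical solution to \eqref{hjb} of exponential growth. The derivatives $\partial_xV$ and $\D V$ are locally Lipschitz on $\cS$ along $(0,1)$ and $(c,0)$.
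\item[(ii)] Locally uniformly in $(y,x)$,
\[
\lim_{t\to T}(T-t)^{p-1}V(t,y,x)=\Phi(y,x)^p,\qquad\Phi(y,x):=\int_0^x\eta(y-ac)^{1/p}\,da.
\]
\item[(iii)] On $\cS$ the function $\D V$ is strictly positive and nondecreasing in $x$. For every initial state in $\cS$ there is exactly one optimal strategy. As long as the position is open, it is given by
\begin{equation}\label{feedback}
\xi^*_s=\Big(\frac{\D V(s,Y_s,X_s)}{p\,\eta(Y_s)}\Big)^\beta,\qquad\pi_s^*\ \text{ a minimizer in }\ \M V(s,Y_s,X_{s-}),
\end{equation}
and it vanishes afterwards.
\end{itemize}
\end{theorem}

\begin{remark}
For $c=0$ and $\ell=\lambda(y)|x|^p$ condition (A3) is automatic, and we recover the model of \cite{GHS} and its limit $\Phi^p=\eta(y)x^p$. In that case neither result contains the other. We do not need bounded costs or a bounded drift, whereas \cite{GHS} allows merely continuous $\lambda,\gamma\geq0$ and gives a rate in (ii).
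\end{remark}

\section{Crossing inequality and a priori estimates}\label{sec-apriori}

We say that a function $w$ on $\R^d\times[0,\infty)$ satisfies the \emph{crossing inequality} if
\begin{equation}\label{crossing}
w(y,x+h)+w(y+kc,x+k)\leq w(y,x)+w(y+kc,x+h+k),\qquad x,h,k\geq0.
\end{equation}
This is the integrated form of $\partial_x\D w\geq0$, so it holds for $\ell$. If in addition $w\geq0$ and $w(\cdot,0)=0$, the case $x=0$ shows that $w$ is nondecreasing in the directions $(0,1)$ and $(c,1)$.

In particular, (A2) gives $\ell(y,x)\leq\max(1,x)^K\ell(y,1)$ for $x\geq0$. By (A1) and \eqref{moment}, for fixed $\bar x>0$,
\begin{equation}\label{Lambda}
\Lambda:=\sup_{t\leq s\leq T,\ 0\leq a,x\leq\bar x}\big\{\eta(Z_s-ac)+\ell(Z_s-ac,x)\big\}\quad\text{satisfies}\quad E[\Lambda^2]\leq Ce^{C|y|}.
\end{equation}

A \emph{sell strategy} is a strategy with $\xi\geq0$, $X\geq0$ and $0\leq\pi_s\leq X_{s-}$. It need not be admissible.

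\begin{lemma}\label{lem-sell}
For every admissible strategy there is an admissible sell strategy whose costs are not larger. If the costs are equal and finite, the two strategies coincide.
\end{lemma}

\begin{proof}
Put $I=-Q$ and $A_s=-x+\int_t^s\pi\,dN$, so that $Y=Z+cI$ and $X=I-A$. Let $\underline I$ be the running minimum of $I$ and $\bar A$ the running maximum of $A$. Since $X_T=0$, the time $\rho=\inf\{s\geq t:\underline I_s\leq\bar A_s\}$ is at most $T$. For $s\leq\rho$ set
\[
\bar\xi_s=\xi_s^+1_{\{I_s=\underline I_s\}},\qquad\bar\pi_s=\min\big\{(A_{s-}+\pi_s-\bar A_{s-})^+,\ \underline I_s-\bar A_{s-}\big\},
\]
and do not trade after $\rho$. Before $\rho$ this strategy has factor $Z+c\underline I$ and position $\underline I-\bar A$. From $\rho$ on its position is zero.

If $\bar\xi\neq0$, both strategies have the same rate and the same factor. Moreover, $0\leq\bar\pi\leq\pi^+$, and the coefficient $\gamma$ equals $\gamma(Z)$ for both. Finally, the monotonicity of $\ell$ gives, before $\rho$,
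\[
\ell(Z+c\underline I,\underline I-\bar A)\leq\ell(Z+c\underline I,\underline I-A)\leq\ell(Z+cI,I-A).
\]
So none of the three running costs increases. As $\eta,\gamma>0$, equality forces $\bar\xi=\xi$ and $\theta\bar\pi=\theta\pi$.
\end{proof}

For $n\geq1$ let $J_n=J+nE[X_T^2]$, and let $V_n$ be the infimum of $J_n$ over all sell strategies. Then $V_n(\cdot,\cdot,0)=0$, and by Lemma~\ref{lem-sell} the sequence $V_n$ increases to a limit $V_\infty\leq V$.

\begin{lemma}\label{lem-apriori}
Let $\tau=T-t$, and let $\underline m$ and $\overline m$ be the infimum and the supremum of the ratio $\eta(Z_s-ac)/\eta(y-ac)$ over $s\in[t,T]$ and $a\in[0,x]$. Then, for $x\leq\bar x$,
\begin{equation}\label{apriori}
e^{-\theta\tau}E[\underline m]\,\frac{\Phi(y,x)^p}{\tau^{p-1}}\leq V_\infty(t,y,x)\leq V(t,y,x)\leq E[\overline m]\,\frac{\Phi(y,x)^p}{\tau^{p-1}}+\tau E[\Lambda].
\end{equation}
In particular, $V_\infty>0$ on $\cS$, and Theorem~\ref{main}(ii) holds for both $V_\infty$ and $V$. Moreover, $V$ is of exponential growth.
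\end{lemma}

\begin{proof}
For the upper bound take $\pi=0$ and define $Q$ by $\Phi(y,Q_s)=\Phi(y,x)(s-t)/\tau$. Then $\eta(y-cQ_s)\xi_s^p=\Phi(y,x)^p/\tau^p$, which gives the claim.

For any sell strategy, H\"older's inequality yields $\int_t^T\eta(y-cQ_s)\xi_s^p\,ds\geq\tau^{1-p}\Phi(y,Q_T)^p$. If $N$ does not jump, the penalized costs are therefore at least
\[
\min_{0\leq q\leq x}\big\{\underline m\,\tau^{1-p}\Phi(y,q)^p+n(x-q)^2\big\},
\]
which increases to $\underline m\,\tau^{1-p}\Phi(y,x)^p$ as $n\to\infty$. The lower bound follows from the independence of $N$ and $W$.

By (A1) and \eqref{moment}, $E[\underline m]$ and $E[\overline m]$ tend to $1$ locally uniformly as $\tau\to0$. Selling at a constant rate shows that $V\leq(x^p\tau^{1-p}+\tau)E[\Lambda]$, which proves the growth bound.
\end{proof}

The next lemma is a semiconcavity estimate. We perturb strategies by scaling, which is smooth for every $p>1$.

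\begin{lemma}\label{lem-scaling}
Consider a sell strategy with finite costs that starts from $(t,y,x)$, where $x\leq\bar x$. The function
\[
j(a,k)=J_n(t,y+ac,kx;k\xi,k\pi),\qquad|a|\leq1,\quad\tfrac12\leq k\leq2,
\]
is of class $C^2$, and $|Dj|+|D^2j|\leq Cj(0,1)$ with $C$ depending only on $K$, $p$ and $\bar x$. The same holds with $J$ in place of $J_n$.
\end{lemma}

\begin{proof}
The scaled strategy has position $kX$ and factor $Y^{a,k}=Z+(a-kQ)c$. Hence
\[
j(a,k)=E\Big[\int_t^T\big\{k^p\eta(Y^{a,k}_s)\xi_s^p+k^p\theta\gamma(Z_s)\pi_s^p+\ell(Y_s^{a,k},kX_s)\big\}\,ds+nk^2X_T^2\Big].
\]
Since $0\leq Q\leq\bar x$, condition (A2) shows that each of the four terms, as a function $\varphi$ of $(a,k)$, satisfies $|D\varphi|+|D^2\varphi|\leq C\varphi$. Gronwall's lemma gives $\varphi\leq C\varphi(0,1)$, so we may differentiate under the integrals.
\end{proof}

\begin{lemma}\label{lem-crossing}
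For all $n$ and $t$, the function $V_n(t,\cdot,\cdot)$ satisfies the crossing inequality.
\end{lemma}

\begin{proof}
Take sell strategies $(\xi^1,\pi^1)$ from $(y,x)$ and $(\xi^2,\pi^2)$ from $(y+kc,x+h+k)$. With the same process $Z=Z^{t,y}$ for both, write
\[
Y^i=Z+cI^i,\qquad X^i=I^i-A^i,\qquad dI^i=-\xi^i\,ds,\qquad dA^i=\pi^i\,dN,
\]
where $(I^1_t,A^1_t)=(0,-x)$ and $(I^2_t,A^2_t)=(k,-x-h)$. We consider the pairs
\[
(I^\wedge,A^\wedge)=(I^1\wedge I^2,A^1\wedge A^2),\qquad(I^\vee,A^\vee)=(I^1\vee I^2,A^1\vee A^2).
\]
They correspond to the initial states $(y,x+h)$ and $(y+kc,x+k)$. The first pair is generated by
\[
\xi^\wedge=\xi^11_{\{I^1\leq I^2\}}+\xi^21_{\{I^1>I^2\}},\qquad\pi^\wedge_s=(A^1_{s-}+\pi_s^1)\wedge(A^2_{s-}+\pi_s^2)-A^\wedge_{s-},
\]
because $\xi^1=\xi^2$ a.e.\ on $\{I^1=I^2\}$. The second pair is generated analogously. Both are sell strategies, since the constraints $A_s\leq I_s$ and $A_{s-}+\pi_s\leq I_s$ are preserved by minima and maxima. We compare the total costs of the new strategies with those of the old ones.

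The pairs $(Y^\wedge,\xi^\wedge)$, $(Y^\vee,\xi^\vee)$ are a permutation of $(Y^1,\xi^1)$, $(Y^2,\xi^2)$. The sum of the impact costs is thus unchanged, whatever the function $\eta$.

The orders $\pi^\wedge$ and $\pi^\vee$ lie between $\pi^1$ and $\pi^2$ and have the sum $\pi^1+\pi^2$. As the coefficient is $\gamma(Z)$ for all four strategies, convexity shows that the sum of the adverse selection costs does not increase.

If $(I^1-I^2)(A^1-A^2)\geq0$, the new states are a permutation of the old ones. Otherwise we may assume that $k'=I^2-I^1>0$ and $h'=A^1-A^2>0$. The old states are then $(Y^1,X^1)$ and $(Y^1+k'c,X^1+h'+k')$, and the new states are $(Y^1,X^1+h')$ and $(Y^1+k'c,X^1+k')$. Both $\ell$ and $nx^2$ satisfy \eqref{crossing}, so the sums of the risk costs and of the terminal penalties do not increase either. It remains to take the infimum over the two strategies.
\end{proof}

We can now state the finite difference form of \eqref{idea}.

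\begin{corollary}\label{cor-transfer}
The functions $V_n$ are locally Lipschitz on $\cS_0$ along $(c,0)$ and $(0,1)$, uniformly in~$n$. On every compact subset of $\cS$, for small $h>0$ and with $C$ independent of $n$,
\begin{equation}\label{transfer}
\Delta^h_{(c,0)}V_n-Ch^2\leq\Delta_e^hV_n\leq Ch^2,\qquad e\in\{(0,1),(c,1)\}.
\end{equation}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem-apriori} the $V_n$ are locally bounded, uniformly in $n$. Condition (A2) gives
\begin{equation}\label{loglip}
V_n(t,y+ac,x)\leq e^{K|a|}V_n(t,y,x),
\end{equation}
and hence the Lipschitz bound along $(c,0)$. In Lemma~\ref{lem-scaling} we have $V_n(t,y+ac,kx)\leq j(a,k)$, and $j(0,1)$ can be chosen arbitrarily close to $V_n(t,y,x)$. Taking $k=1\pm h/x$ and $a\in\{0,\pm h\}$ yields the upper bound in \eqref{transfer}, as well as the Lipschitz bound in $x$ away from $x=0$. The latter extends to $x=0$, because \eqref{crossing} implies
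\[
0\leq V_n(t,y,x+h)-V_n(t,y,x)\leq V_n(t,y+c,x+1+h)-V_n(t,y+c,x+1).
\]
Finally, apply \eqref{crossing} with $k=h$ at the points $(y,x-h)$ and $(y-hc,x-h)$. The sum of the two inequalities is
\[
\Delta^h_{(0,1)}V_n+\Delta^h_{(c,1)}V_n\geq\Delta^h_{(c,0)}V_n.
\]
So the lower bound in \eqref{transfer} follows from the upper bound.
\end{proof}

\section{Existence of a classical solution}\label{sec-existence}

In this section we show that $V_\infty$ is a classical solution. We use \eqref{transfer} twice, first to obtain a H\"older continuous gradient and then to obtain the Lipschitz bounds. The functions $V_n$ are continuous and satisfy the dynamic programming principle \eqref{dpp}; see the appendix.

We write $v=V_n$ and $\cC_r(t_0,y_0)=[t_0,t_0+r^2)\times B_r(y_0)$. Throughout, $(t_0,y_0,x)$ ranges over a compact set and $r\leq r_0$, where $r_0$ is small. Constants depend on this set but not on $n$.

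\begin{lemma}\label{lem-caloric}
Let $(t_0,y_0,x)$ range over a compact subset of $\cS_0$. For $(t,y)\in\cC_r(t_0,y_0)$, let $\rho$ be the exit time of $(s,Z_s^{t,y})$ from this cylinder. Then
\[
\big|v(t,y,x)-E[v(\rho,Z_\rho,x)]\big|\leq Cr^2.
\]
\end{lemma}

\begin{proof}
Not trading before $\rho$ gives $v(t,y,x)\leq E[v(\rho,Z_\rho,x)]+Cr^2$. For any sell strategy put $\Pi=\int_t^\rho\pi\,dN$, so that $E[\Pi]\leq\theta xr^2$. Up to time $\rho$ the state stays in a compact set. Hence $\eta(Y)\geq2\kappa$ for some $\kappa>0$, and Corollary~\ref{cor-transfer} yields
\[
v(\rho,Y_\rho,X_\rho)\geq v(\rho,Z_\rho,x)-C(Q_\rho+\Pi).
\]
Since $\kappa\xi^p-C\xi$ is bounded below, we obtain
\begin{equation}\label{coercive}
E\Big[\int_t^\rho g_s\,ds+v(\rho,Y_\rho,X_\rho)\Big]\geq E[v(\rho,Z_\rho,x)]+\kappa E\Big[\int_t^\rho\xi_s^p\,ds\Big]-Cr^2.
\end{equation}
The lower bound now follows from \eqref{dpp}.
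\end{proof}

\begin{lemma}\label{lem-holder}
The function $v$ is locally Lipschitz on $\cS_0$. The derivatives $D_yv$ and $\partial_xv$ exist and are locally $\frac13$-H\"older continuous on $\cS$. All bounds are uniform in $n$.
\end{lemma}

\begin{proof}
We first fix $x\geq0$ and use the dyadic comparison argument of Wang~\cite{Wang}. Let $r_i=2^{-i}r_0$. Let $w_i$ solve $(\partial_t+\mathcal L)w_i=0$ in $\cC_{r_i}(t_0,y_0)$ with boundary values $v(\cdot,\cdot,x)$, as in Theorem~\ref{schauder}. By It\^o's formula, $w_i$ is the expectation in Lemma~\ref{lem-caloric}. Hence $|w_i-v|\leq Cr_i^2$ on $\cC_{r_i}$. We apply \eqref{interior} to $w_0$ and to the differences $w_i-w_{i-1}$. Summation gives
\[
|D_yw_i|\leq C,\qquad|D_y^2w_i|+|\partial_tw_i|\leq C(i+1)\qquad\text{on }\cC_{r_{i+1}}.
\]
The oscillation of $v(\cdot,\cdot,x)$ on $\cC_{r_{i+1}}$ is therefore at most $Cr_i$. Together with Corollary~\ref{cor-transfer} this proves the first claim. For a unit vector $e\in\R^d$ and $r_{i+2}\leq h<r_{i+1}$ we also get
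\[
|\Delta^h_{(e,0)}v(t_0,y_0,x)|\leq C(i+1)r_i^2\leq Ch^{3/2}.
\]
By \eqref{transfer}, the bound $|\Delta^h_{(0,1)}v|\leq Ch^{3/2}$ then holds locally on $\cS$ as well.

Fix one of the coordinate directions of $(y,x)$, and let $d_h$ be the forward difference quotient of $v$ with step $h$. We have shown that $|d_{2h}-d_h|\leq Ch^{1/2}$. So $d_{2^{-i}h}$ converges locally uniformly as $i\to\infty$. Its limit is the corresponding derivative of $v$, which is thus continuous and differs from $d_h$ by at most $Ch^{1/2}$. At two points of distance $\delta$, the values of this derivative differ by at most $C(\delta/h+h^{1/2})$. We choose $h=\delta^{2/3}$.
\end{proof}

By Lemma~\ref{lem-holder}, the function
\[
f=H(y,\D v)-\ell-\theta(\M v-v)
\]
is locally H\"older continuous on $\cS$, uniformly in $n$. We may therefore treat $x$ as a parameter in a linear parabolic equation.

\begin{lemma}\label{lem-equation}
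For every $x>0$, the function $v(\cdot,\cdot,x)$ is of class $C^{1,2}$ and $(\partial_t+\mathcal L)v=f$.
\end{lemma}

\begin{proof}
Fix $(t,y,x)\in\cS$. Let $\rho$ be the exit time of $(s,Z_s)$ from $\cC_r(t,y)$, and let $\delta_r=E[\rho-t]$. Since $b$ and $\sigma$ are locally bounded, $r^2/C\leq\delta_r\leq r^2$. We claim that, as $r\to0$,
\begin{equation}\label{dynkin}
E[v(\rho,Z_\rho,x)]-v(t,y,x)=\delta_rf(t,y,x)+o(r^2).
\end{equation}

By \eqref{coercive} and Lemma~\ref{lem-caloric}, the infimum in \eqref{dpp} may be restricted to strategies with $E\int_t^\rho\xi^p\,ds\leq C_0r^2$, where $C_0$ is large. H\"older's inequality then gives $E[Q_\rho^p]\leq C_0r^{2p}$. The following estimates are uniform over these strategies.

Put $u=\D v(t,y,x)$ and $\alpha=\min\{\frac13,p-1\}$. We have
\[
\big|v(\rho,Y_\rho,x-Q_\rho)-v(\rho,Z_\rho,x)+uQ_\rho\big|\leq CQ_\rho(r^\alpha+Q_\rho^\alpha).
\]
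This follows from Lemma~\ref{lem-holder} if $Q_\rho\leq x/2$, and from local boundedness otherwise. The right-hand side has expectation $o(r^2)$. Next, let $\nu=N_\rho-N_t$. As $v$ is Lipschitz up to $x=0$,
\begin{multline*}
\Big|v(\rho,Y_\rho,X_\rho)-v(\rho,Y_\rho,x-Q_\rho)-\int_t^\rho\{v(t,y,x-\pi_s)-v(t,y,x)\}\,dN_s\Big|\\
\leq C(r+Q_\rho)1_{\{\nu=1\}}+C\nu1_{\{\nu\geq2\}}.
\end{multline*}
This bound also has expectation $o(r^2)$, by H\"older's inequality and because $\nu\leq N_{t+r^2}-N_t$. Replacing $\gamma(Y_s)$ and $\ell(Y_s,X_s)$ by their initial values changes the expected costs by at most $Cr^2E[r+Q_\rho+\Pi]=o(r^2)$. Up to $o(r^2)$, the difference $v(t,y,x)-E[v(\rho,Z_\rho,x)]$ therefore equals
\[
\inf E\int_t^\rho\Big\{\eta(Y_s)\xi_s^p-u\xi_s+\ell(y,x)+\theta\big[\gamma(y)\pi_s^p+v(t,y,x-\pi_s)-v(t,y,x)\big]\Big\}\,ds.
\]
The integrand is at least $-f(t,y,x)-C(r+Q_\rho)$, since $H(\cdot,u)$ is locally Lipschitz. Conversely, let $\hat\xi$ and $\hat\pi$ be optimal in $H(y,u)$ and $\M v(t,y,x)$. Use the constant rate $\hat\xi$ and the orders $\hat\pi\wedge X_{s-}$ until the position is closed. The integrand is then bounded, and it equals $-f(t,y,x)+O(r)$ before the first jump. As $\mathbb P(\nu\geq1)\leq\theta r^2$, this proves \eqref{dynkin}.

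Now let $w$ solve $(\partial_t+\mathcal L)w=f(\cdot,\cdot,x)$ in a cylinder $\cC_{r_0}$ with boundary values $v(\cdot,\cdot,x)$. By It\^o's formula, $w$ also satisfies \eqref{dynkin}. For $\varepsilon>0$ the functions $\varphi=\pm(v-w)+\varepsilon t$ thus satisfy
\[
E[\varphi(\rho,Z_\rho)]-\varphi(t,y)=\varepsilon\delta_r+o(r^2)>0
\]
at every point of $\cC_{r_0}$, once $r$ is small. They attain their maxima on the terminal or lateral boundary. Letting $\varepsilon\to0$ gives $v(\cdot,\cdot,x)=w$.
\end{proof}

\begin{proposition}\label{prop-existence}
The function $V_\infty$ is a classical solution to \eqref{hjb}. The derivatives $\partial_xV_\infty$ and $\D V_\infty$ are locally Lipschitz on $\cS$ along $(0,1)$ and $(c,0)$. Moreover, $\D V_\infty$ is strictly positive and nondecreasing in $x$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem-holder}, $V_n\to V_\infty$ locally uniformly on $\cS_0$, and the first derivatives in $(y,x)$ converge locally uniformly on $\cS$. By Lemma~\ref{lem-equation} and Theorem~\ref{schauder}, $\partial_tV_n$ and $D_y^2V_n$ are locally bounded and locally H\"older continuous in $(t,y)$. These bounds are uniform in $n$ and in $x$ from compact subsets of $(0,\infty)$. Hence the equation passes to the limit for every $x>0$.

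For $x$ in such a compact set, the functions $V_\infty(\cdot,\cdot,x)$ form a precompact family in $C^{1,2}_{loc}$. As they depend continuously on $x$ in the locally uniform topology, $\partial_tV_\infty$ and $D_y^2V_\infty$ are jointly continuous. The terminal condition follows from \eqref{apriori}.

We now know that $|\Delta^h_{(c,0)}V_\infty|\leq Ch^2$ locally, and \eqref{transfer} passes to the limit. So the function $(a,x)\mapsto V_\infty(t,y+ac,x)$ has locally bounded distributional second derivatives in the directions $(1,0)$, $(0,1)$ and $(1,1)$. Its full Hessian is therefore locally bounded, which proves the Lipschitz property.

The crossing inequality passes to the limit too. Hence $\D V_\infty$ is nonnegative and nondecreasing in $x$. If it vanished at $(t,y,x)$, it would vanish on $\{(t,y)\}\times(0,x]$. On this segment \eqref{loglip} would give $\partial_xV_\infty=-\partial_cV_\infty\leq KV_\infty$. Gronwall's lemma would then imply $V_\infty(t,y,x)=0$, contrary to Lemma~\ref{lem-apriori}.
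\end{proof}

\section{Verification argument}\label{sec-verification}

Let $w$ be any classical solution. For a sell strategy that starts from $(t,y,x)\in\cS$ and for large $i$, put
\[
\rho_i=\inf\{s\geq t:X_s\leq1/i\text{ or }|Z_s|\geq i\}\wedge(T-1/i).
\]
Since $X$ has finite variation, It\^o's formula requires only one derivative in $x$. If the expected costs up to $\rho_i$ are finite, it yields together with \eqref{hjb} that
\begin{equation}\label{ito}
w(t,y,x)=E\Big[w(\rho_i,Y_{\rho_i},X_{\rho_i})+\int_t^{\rho_i}(g_s-G_s)\,ds\Big].
\end{equation}
Here, with omitted arguments equal to $(s,Y_s,X_{s-})$,
\begin{equation}\label{gap}
G_s=\big[\eta\xi_s^p-\xi_s\D w+H(Y_s,\D w)\big]+\theta\big[\gamma\pi_s^p+w(s,Y_s,X_{s-}-\pi_s)-\M w\big].
\end{equation}
Both brackets are nonnegative. The smallest and the largest minimizer in $\M w$ are semicontinuous functions of $(t,y,x)$, and hence Borel measurable.

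\begin{lemma}\label{lem-feedback}
Let $\hat\xi:\cS\to[0,\infty)$ be continuous and locally Lipschitz along $(c,1)$. Suppose that with this rate the first bracket in \eqref{gap} is at most $\varepsilon\geq0$ on $\cS$. Let $\hat\pi$ be a Borel minimizer in $\M w$. Then the feedback $(\hat\xi,\hat\pi)$, applied until the position is closed, defines a unique sell strategy. This strategy is admissible, and its costs are at most $w(t,y,x)+\varepsilon T$.
\end{lemma}

\begin{proof}
Between the jumps of $N$, the process $Q$ solves an ODE of the form
\[
\dot Q_s=\hat\xi(s,Z_s-cQ_s,x'-Q_s),
\]
where $x'$ is $x$ minus the executed dark pool orders. The right-hand side is locally Lipschitz in $Q$ while the position is positive. The solution is monotone and bounded, so it exists uniquely until the position is closed or $s=T$. By \eqref{ito},
\[
E\Big[w(\rho_i,Y_{\rho_i},X_{\rho_i})+\int_t^{\rho_i}g_s\,ds\Big]\leq w(t,y,x)+\varepsilon T.
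\]
No costs arise once the position is closed, so monotone convergence gives the bound on the costs. On $\{X_{T-}>0\}$ the terminal condition implies $w(\rho_i,Y_{\rho_i},X_{\rho_i})\to\infty$. By Fatou's lemma this event has probability zero.
\end{proof}

\begin{lemma}\label{lem-comparison}
Every classical solution $w$ satisfies $w\geq V$. If $w$ is of exponential growth, then $w=V$. In particular $V_\infty=V$.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$. Near each point of $\cS$, some constant rate makes the first bracket in \eqref{gap} smaller than $\varepsilon$. The bracket is convex in the rate, so a smooth partition of unity produces a function $\hat\xi$ as in Lemma~\ref{lem-feedback}. Hence $V\leq w$. For $w=V_\infty$ this gives $V=V_\infty$, so that $V$ is continuous.

Let $w$ be of exponential growth and $0<\delta<T-t$. By time-homogeneity there is a sell strategy from $(t,y,x)$ with $X_{T-\delta}=0$ and costs at most $V(t+\delta,y,x)+\delta$. For this strategy $\rho_i\leq T-\delta$ and $X_{\rho_i}\to0$. By \eqref{moment} and dominated convergence, $E[w(\rho_i,Y_{\rho_i},X_{\rho_i})]\to0$. So \eqref{ito} gives $w(t,y,x)\leq V(t+\delta,y,x)+\delta$, and we let $\delta\to0$.
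\end{proof}

By Proposition~\ref{prop-existence}, the rate in \eqref{feedback} satisfies the conditions of Lemma~\ref{lem-feedback} with $w=V$ and $\varepsilon=0$. Thus \eqref{feedback} is optimal for every Borel choice of the minimizer.

Since $V$ need not be convex, we cannot exclude that $\M V$ has several minimizers at some states. We show next that an optimal trajectory spends no time at such states. Let $(Y^0,X^0)$ be the trajectory generated by the rate in \eqref{feedback} in the absence of jumps.

\begin{lemma}\label{lem-dark}
Let $\theta>0$. For every initial state in $\cS$, the minimizer in $\M V(s,Y_s^0,X_s^0)$ is unique $ds\otimes d\mathbb P$-a.e.
\end{lemma}

\begin{proof}
We begin with the first order condition. For $x\leq1$, \eqref{crossing} and (A2) give
\[
\ell(y,x)\leq\ell(y+c,1+x)-\ell(y+c,1)\leq Cx\,\ell(y+c,1).
\]
Selling at a constant rate within a short time $h$ therefore costs at most $C(x^ph^{1-p}+xh)$. As $h$ is arbitrary, $V(t,y,x)=o(x)$ as $x\to0$. Since $\gamma>0$, it follows that for $x>0$ every minimizer in $\M V(t,y,x)$ satisfies $\pi<x$. Hence
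\begin{equation}\label{foc}
\partial_xV(t,y,x-\pi)=p\gamma(y)\pi^{p-1}.
\end{equation}
If $\pi=0$, this uses $\partial_xV\geq0$.

For an optimal sell strategy, let $j$ be the function of Lemma~\ref{lem-scaling}, formed with $J$. Then $j(a,k)\geq V(t,y+ac,kx)$, with equality at $(0,1)$. Since $V$ is differentiable,
\begin{equation}\label{envelope}
\partial_aj(0,1)=\partial_cV(t,y,x),\qquad\partial_kj(0,1)=x\,\partial_xV(t,y,x).
\end{equation}
We apply this to the two optimal feedback strategies that use the smallest and the largest minimizer. Up to the first jump time $\zeta$ both follow $(Y^0,X^0)$. Let $\pi_s^-\leq\pi_s^+$ be their orders along this trajectory.

We split $\partial_kj(0,1)$ at time $\zeta$. The impact and risk costs before $\zeta$ contribute the same amount $R$ for both strategies. Given $\mathcal F_\zeta$, the scaled costs after $\zeta$ equal $j_\zeta((1-k)Q_\zeta,k)$, where $j_\zeta$ belongs to the feedback strategy restarted at $(\zeta,Y_\zeta,X_\zeta)$. By \eqref{envelope}, their derivative at $k=1$ is $X_\zeta\partial_xV-Q_\zeta\partial_cV$, evaluated at that state. Here $Q_\zeta=x-X^0_\zeta$. Since $\zeta-t$ is exponentially distributed and independent of $W$, we obtain for both signs
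\begin{equation}\label{split}
x\,\partial_xV(t,y,x)=R+\theta E\int_t^Te^{-\theta(s-t)}1_{\{X_s^0>0\}}\Gamma_s(\pi_s^\pm)\,ds,
\end{equation}
where
\[
\Gamma_s(\pi)=p\gamma(Y^0_s)\pi^p+\big[(X_s^0-\pi)\partial_xV-(x-X_s^0)\partial_cV\big](s,Y_s^0,X_s^0-\pi).
\]
All terms are integrable by Lemma~\ref{lem-scaling}. At a minimizer, \eqref{foc} and $\partial_c=\D-\partial_x$ give
\[
\Gamma_s(\pi)=xp\gamma(Y^0_s)\pi^{p-1}-(x-X_s^0)\,\D V(s,Y_s^0,X_s^0-\pi).
\]
This expression is strictly increasing in $\pi$, because $\D V$ is nondecreasing in the position. So \eqref{split} can hold for both signs only if $\pi^-=\pi^+$ a.e.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
In view of Lemma~\ref{lem-apriori}, Proposition~\ref{prop-existence} and Lemmas~\ref{lem-feedback} and~\ref{lem-comparison}, only the uniqueness of the optimal strategy remains to be shown. By Lemma~\ref{lem-sell}, every optimal strategy is a sell strategy. Letting $n\to\infty$ in \eqref{conditioning} gives
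\[
E[V(\rho_i,Y_{\rho_i},X_{\rho_i})]\leq E\Big[\int_{\rho_i}^Tg_s\,ds\Big].
\]
So \eqref{ito} with $w=V$ shows that $G=0$ a.e.\ while the position is open. This means that \eqref{feedback} holds a.e.

By uniqueness for the ODE in Lemma~\ref{lem-feedback}, the state follows $(Y^0,X^0)$ until the first jump. This settles the case $\theta=0$. If $\theta>0$, Lemma~\ref{lem-dark} determines the orders up to the first jump a.e., and hence the state after that jump a.s. We condition on this state and repeat the argument for each of the finitely many jumps.
\end{proof}

\section{Shocks in the absence of noise}\label{sec-noise}

We finally show that Theorem~\ref{main} cannot be explained by convexity of the value function. Let $d=1$, $p=2$, $b=c=1$, $\theta=0$, $\ell=0$, $T=8$ and
\[
\eta(y)=2+\cos y.
\]
Write $U^\sigma(x)=V(0,0,x)$ for the value with constant volatility $\sigma\geq0$. Theorem~\ref{main} applies for every $\sigma>0$.

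\begin{proposition}
For $\sigma=0$ and $x=8$ there are at least two optimal strategies, and $U^0$ is not differentiable at this point. For all sufficiently small $\sigma>0$ the function $U^\sigma$ is not convex.
\end{proposition}

\begin{proof}
For $\sigma=0$ the problem is deterministic, with $\xi=1-\dot Y$ and the constraint $Y_8=8-x$. If $x=8$, the integral of $\eta(Y)\dot Y$ vanishes. The costs are then
\[
\int_0^8\eta(Y_s)(1-\dot Y_s)^2\,ds=\int_0^8\eta(Y_s)(1+\dot Y_s^2)\,ds=:F(Y),\qquad Y\in H_0^1(0,8).
\]
By the direct method $F$ has a minimizer $\bar Y$. It is a smooth solution to the Euler--Lagrange equation $2\eta(Y)\ddot Y=\eta'(Y)(1-\dot Y^2)$. For $Y_s=\varepsilon s(8-s)$ we compute
\[
F(Y)=F(0)-\tfrac{512}{15}\varepsilon^2+O(\varepsilon^4).
\]
So $\bar Y\not\equiv0$. As $F$ is even, $-\bar Y$ is a second minimizer. The zero function also solves the Euler--Lagrange equation, so the terminal slope $q$ of $\bar Y$ is not zero.

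The paths $\pm\bar Y_s-hs/8$ are admissible for $x=8+h$. By the Euler--Lagrange equation, the derivative of their costs at $h=0$ is $2\eta(0)(1\mp q)=6(1\mp q)$. Hence, for $h>0$,
\begin{equation}\label{kink}
U^0(8+h)+U^0(8-h)-2U^0(8)\leq-12|q|h+O(h^2),
\end{equation}
and $U^0$ is not differentiable at $8$.

Let $W^*=\sup_{s\leq8}|W_s|$. Since $|(\log\eta)'|\leq1$, the noise changes the pathwise costs of any strategy by a factor between $e^{-\sigma W^*}$ and $e^{\sigma W^*}$. Therefore
\[
E[e^{-\sigma W^*}]\,U^0\leq U^\sigma\leq E[e^{\sigma W^*}]\,U^0.
\]
Thus $U^\sigma\to U^0$ as $\sigma\to0$. By \eqref{kink}, some second difference of $U^\sigma$ is negative for all small $\sigma$.
\end{proof}

\section{Conclusion}

Under Assumptions~\ref{ass-factor} and~\ref{ass-cost}, the single-asset liquidation problem has a classical value function and a unique optimal strategy, although the trader moves the price on which her costs depend. The crossing inequality carries the smoothing effect of the price noise over to the portfolio variable, and any nondegenerate noise suffices. The exchange argument uses that two strategies which have sold the same amount in the primary market face the same factor. This fails for transient impact. The argument also relies on the order structure of a single asset. We leave open whether classical solutions exist for transient impact, for several assets, or without (A3), and whether $V$ has further derivatives in $x$.

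\appendix
\section{Appendix}

We first verify the continuity that underlies the dynamic programming principle.

\begin{lemma}
For every $n$, the function $V_n$ is continuous on $\cS_0$.
\end{lemma}

\begin{proof}
By Corollary~\ref{cor-transfer} it suffices to vary $(t,y)$ within a compact set. By time-homogeneity we may start at time $0$ and compare the horizons $\tau,\tau'\leq T$ and the initial factors $y,y'$.

Take a sell strategy for $(\tau,y,x)$ whose costs are within $1$ of the infimum, and extend it by zero after $\tau$. For $R>0$ and $\varepsilon\in(0,1)$, let $\rho$ be the first time at which $|Z^{0,y}|\geq R$ or $|Z^{0,y}-Z^{0,y'}|\geq\varepsilon$. Starting from $y'$, use the same strategy until $\rho\wedge\tau'$ and then stop trading.

Up to time $\rho\wedge\tau\wedge\tau'$ the expected costs increase by at most $C_R\varepsilon$, since the coefficients are locally Lipschitz and $\eta$ is locally bounded below. By H\"older's inequality, the expected amount that the original strategy sells between $\rho\wedge\tau\wedge\tau'$ and $\rho\wedge\tau$ is at most $C_R|\tau-\tau'|^{1-1/p}$. This controls the change of the terminal penalty on $\{\rho>T\}$. On $\{\rho\leq T\}$ the penalty is at most $nx^2$, and the remaining risk costs are controlled by \eqref{Lambda}. The total increase is thus at most
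\[
C_R\big(\varepsilon+|\tau-\tau'|^{1-1/p}\big)+C\,\mathbb P(\rho\leq T)^{1/2},
\]
with constants that may depend on $n$. We choose first $R$ large, then $\varepsilon$ small, and then $|y-y'|+|\tau-\tau'|$ small. The roles of the two initial states can be exchanged.
\end{proof}

Let $\rho$ be a stopping time with values in $[t,s]$ for some $s<T$. For every sell strategy, conditioning on $\mathcal F_\rho$ gives
\begin{equation}\label{conditioning}
E[V_n(\rho,Y_\rho,X_\rho)]\leq E\Big[\int_\rho^Tg_r\,dr+nX_T^2\Big].
\end{equation}
By truncation and dominated convergence, the infimum defining $V_n$ may be restricted to bounded rates. The costs of such a strategy, scaled to the initial position, depend continuously on the initial state, by (A1) and \eqref{moment}. The usual covering and pasting argument, see Bouchard \& Touzi~\cite{BT}, therefore yields the dynamic programming principle
\begin{equation}\label{dpp}
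V_n(t,y,x)=\inf E\Big[\int_t^\rho g_r\,dr+V_n(\rho,Y_\rho,X_\rho)\Big],
\end{equation}
where the infimum is taken over all sell strategies.

We also use the following classical result \cite[Chapter~3]{Friedman}. It applies because $\mathcal L$ has Lipschitz coefficients and is uniformly elliptic on compact sets.

\begin{theorem}\label{schauder}
Let $r\leq1$, let $y_0$ range over a compact set, and write $\cC_r=\cC_r(t_0,y_0)$. Let $\psi$ be continuous and $f$ H\"older continuous on $\overline{\cC_r}$. There is a unique $w\in C(\overline{\cC_r})\cap C^{1,2}(\cC_r)$ with $(\partial_t+\mathcal L)w=f$ in $\cC_r$ and $w=\psi$ on the terminal and lateral boundary. On $\cC_{r/2}$, the H\"older norms of $\partial_tw$, $D_yw$ and $D_y^2w$ are bounded in terms of $r$, $\sup|w|$ and the H\"older norm of $f$. If $f=0$, then, with $C$ independent of $r$,
\begin{equation}\label{interior}
r|D_yw|+r^2|D_y^2w|+r^2|\partial_tw|\leq C\sup_{\cC_r}|w|\qquad\text{on }\cC_{r/2}.
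\end{equation}
\end{theorem}

{\small
\begin{thebibliography}{99}

\bibitem{AKPP} J.~Ackermann, T.~Kruse, P.~Petrov, and A.~Popier, \emph{Matrix Riccati BSDEs with singular terminal condition and stochastic LQ control with linear terminal constraint}, arXiv:2601.03747, 2026.

\bibitem{AC} R.~Almgren and N.~Chriss, \emph{Optimal execution of portfolio transactions}, J. Risk, 3 (2001), pp.~5--39.

\bibitem{AJK} S.~Ankirchner, M.~Jeanblanc, and T.~Kruse, \emph{BSDEs with singular terminal condition and a control problem with constraints}, SIAM J. Control Optim., 52 (2014), pp.~893--913.

\bibitem{ALD} S.~Aubry and P.~Y. Le~Daeron, \emph{The discrete Frenkel--Kontorova model and its extensions I}, Phys. D, 8 (1983), pp.~381--422.

\bibitem{BBF} D.~Becherer, T.~Bilarev, and P.~Frentrup, \emph{Optimal liquidation under stochastic liquidity}, Finance Stoch., 22 (2018), pp.~39--68.

\bibitem{BWZ} B.~Bian, N.~Wu, and H.~Zheng, \emph{Optimal liquidation in a finite time regime switching model with permanent and temporary pricing impact}, arXiv:1212.3145.

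\bibitem{BT} B.~Bouchard and N.~Touzi, \emph{Weak dynamic programming principle for viscosity solutions}, SIAM J. Control Optim., 49 (2011), pp.~948--962.

\bibitem{CGM} C.~Collot, T.-E. Ghoul, and N.~Masmoudi, \emph{Singularity formation for Burgers equation with transverse viscosity}, Ann. Sci. \'Ec. Norm. Sup\'er., 55 (2022).

\bibitem{FSW} F.~de~Feo, A.~\'Swiech, and L.~Wessels, \emph{Stochastic optimal control in Hilbert spaces: $C^{1,1}$ regularity of the value function and optimal synthesis via viscosity solutions}, arXiv:2310.03181.

\bibitem{FFR} S.~Federico, G.~Ferrari, and M.~Rosestolato, \emph{Partial regularity of semiconvex viscosity supersolutions to fully nonlinear elliptic HJB equations and applications to stochastic control}, arXiv:2501.15285, 2025.

\bibitem{FKTW} P.~A. Forsyth, J.~S. Kennedy, S.~T. Tse, and H.~Windcliff, \emph{Optimal trade execution: a mean quadratic variation approach}, J. Econom. Dynam. Control, 36 (2012), pp.~1971--1991.

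\bibitem{FP} D.~Frankel and A.~Pauzner, \emph{Resolving indeterminacy in dynamic settings: the role of shocks}, Quart. J. Econom., 115 (2000), pp.~285--304.

\bibitem{Friedman} A.~Friedman, \emph{Partial Differential Equations of Parabolic Type}, Prentice-Hall, 1964.

\bibitem{FRSX} G.~Fu, J.~Ruf, X.~Shi, and Z.~Q. Xu, \emph{Multi-asset liquidation in dark pools with adverse selection}, arXiv:2607.27019, 2026.

\bibitem{GHS} P.~Graewe, U.~Horst, and E.~S\'er\'e, \emph{Smooth solutions to portfolio liquidation problems under price-sensitive market impact}, Stochastic Process. Appl., 128 (2018), pp.~979--1006.

\bibitem{GP} P.~Graewe and A.~Popier, \emph{Asymptotic approach for backward stochastic differential equation with singular terminal condition}, Stochastic Process. Appl., 133 (2021), pp.~247--277.

\bibitem{HX} U.~Horst and X.~Xia, \emph{Continuous viscosity solutions to linear-quadratic stochastic control problems with singular terminal state constraint}, Appl. Math. Optim., 84 (2021), pp.~1159--1184.

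\bibitem{HS} G.~Huberman and W.~Stanzl, \emph{Price manipulation and quasi-arbitrage}, Econometrica, 72 (2004), pp.~1247--1275.

\bibitem{Kato} T.~Kato, \emph{An optimal execution problem with market impact}, Finance Stoch., 18 (2014), pp.~695--732.

\bibitem{MWZ} J.~Ma, X.~Wang, and J.~Zhang, \emph{Dynamic equilibrium limit order book model and optimal execution problem}, Math. Control Relat. Fields, 5 (2015), pp.~557--583.

\bibitem{Schied} A.~Schied, \emph{A control problem with fuel constraint and Dawson--Watanabe superprocesses}, Ann. Appl. Probab., 23 (2013), pp.~2472--2499.

\bibitem{Topkis} D.~M. Topkis, \emph{Minimizing a submodular function on a lattice}, Oper. Res., 26 (1978), pp.~305--321.

\bibitem{Wang} X.-J. Wang, \emph{Schauder estimates for elliptic and parabolic equations}, Chinese Ann. Math. Ser. B, 27 (2006), pp.~637--642.

\end{thebibliography}
}

\end{document}
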